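\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={6in,8.7in},centering]{geometry}
\usepackage{hyperref}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\Var}{\operatorname{\mathsf{Var}}}
\newcommand{\pow}{\operatorname{\mathsf{pow}}}
\newcommand{\TV}{\operatorname{\mathsf{TV}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\De}{\Delta}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\om}{\omega}
\newcommand{\vp}{\varepsilon}
\renewcommand{\th}{\theta}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
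\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Asymptotic deficiency of the Kendall and Spearman\\ correlation statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pinelis characterized the models of dependence in which the sample sizes required by the Kendall and Spearman tests of independence have ratio tending to $1$. Here both sample sizes are found up to an additive error $o(1)$. This yields a necessary and sufficient condition for the ratio to tend to $1$ at any prescribed rate, down to the rate at which the two sample sizes differ by a bounded amount. No density, smoothness, contiguity or Cram\'er condition is assumed. We need only a logarithmic nondegeneracy condition, which holds in every positively quadrant dependent model. The Hodges--Lehmann deficiency is computed for the normal, Frank, Plackett and Farlie--Gumbel--Morgenstern models, and it is shown to be infinite in several models with Pitman efficiency~$1$.
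\end{abstract}

\tableofcontents

\section{Introduction}\label{intro}

Suppose that independence is tested at level $\al$ by means of Kendall's statistic $T$ or Spearman's statistic $S$, and that power $1-\be$ is wanted against a given weak dependence. Which test needs fewer observations, and how many fewer?

Let $N_T$ and $N_S$ be the two sample sizes at an alternative $F_\th$, where $F_0$ corresponds to independence. The limit of $N_S/N_T$ as $\th\to0$ is Pitman's asymptotic relative efficiency (ARE). It has long been known to be $1$ in the bivariate normal (BVN) model and in the models of Farlie \cite{farlie}. Fredricks and Nelsen \cite{FN} proved the related fact that, under regularity conditions, the ratio of the two population coefficients tends to $3/2$. Recently Baringhaus and Gr\"ubel \cite{BG} exhibited a whole class of pattern-based tests, including Kendall's, whose mutual ARE is $1$ in the Farlie--Gumbel--Morgenstern (FGM) model.

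The closest predecessor of the present paper is the theorem of Pinelis \cite[Theorem~3.2]{pin}. For continuous models subject only to natural conditions on the asymptotic means and variances, it says that the ARE is $1$ if and only if
\begin{equation}\label{eq:SND}
A:=\frac{\int(F_\th-F_0)\dd(F_\th-F_0)}{\int(F_\th-F_0)\dd F_0}\longrightarrow0 .
\end{equation}
This is called there the smoothness-and-nondegeneracy (SND) condition, and it is shown to hold in the usual models.

Thus the ARE usually leaves our question open. For such situations Hodges and Lehmann \cite{HL} proposed to study the difference of the sample sizes, the \emph{deficiency}. This requires the power to within $o(1/n)$. Such expansions were obtained for one- and two-sample rank tests in \cite{ABZ,BZ}. Expansions under independence are known for $T$, and for linear rank statistics such as $S$; see \cite{albers,does}. Under dependence there are the general theorems \cite{CJV,BGZ,BlG} on $U$-statistics and symmetric statistics. They require a Cram\'er condition on the linear part of the statistic, and in the generality of \cite{pin} this condition may fail for every $\th\ne0$. We are not aware of an earlier evaluation of the deficiency of $S$ relative to $T$, even for normal samples.

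Our main results are Theorems~\ref{th:N} and~\ref{th:rate}. The first gives $N_T$ and $N_S$ with an additive error $o(1)$, whether or not \eqref{eq:SND} holds. The second shows that the rate at which $N_S/N_T$ tends to $1$ is governed by three explicit quantities: the ratio $A$, a difference of variances, and a difference of third cumulants. In particular, it characterizes the models with bounded deficiency. For example, let $z_\al:=\Phi^{-1}(1-\al)$, where $\Phi$ is the standard normal cumulative distribution function (cdf). In the BVN model we find, with the coefficients rounded,
\begin{equation}\label{eq:BVN}
N_S-N_T\longrightarrow0.0742\,z_\al^2+0.0338\,z_\al z_\be-0.0071\,z_\be^2-0.5333 ,
\end{equation}
so that the better test depends on the level. In Farlie's models, on the other hand, either test can save a number of observations of order $\sqrt{N_T}$.

Section~\ref{sect:def} defines the sample sizes and the deficiency. The main results are stated in Section~\ref{setting}, along with the Edgeworth expansion on which they rest. Section~\ref{suff} puts them in a form convenient for calculation, and Section~\ref{models} treats particular models. All proofs are collected in Section~\ref{proofs}.

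\section{Sample sizes and the notion of deficiency}\label{sect:def}

Let $P=(X,Y)$, $P_1=(X_1,Y_1)$, $P_2=(X_2,Y_2),\dots$ be i.i.d.\ random points with a continuous cdf $F_\th$, where $\th\ge0$. Only ranks will matter, so we take both marginals to be uniform on $[-\frac12,\frac12]$. The coordinates are independent under $F_0$. We identify a distribution function with its measure. Limits are taken as $\th\downarrow0$ unless stated otherwise. The tests are one-sided, and negative dependence is covered by changing $Y$ to $-Y$.

Let $\al,\be>0$ and $\al+\be<1$, and put
\[
z:=z_\al+z_\be>0,\qquad \om:=z_\al^2-z_\al z_\be+z_\be^2 .
\]
A $t$-quantile of a random variable (r.v.) $Z$ is any $q$ with $\P(Z<q)\le t\le\P(Z\le q)$. Given a rank statistic $W_n$ based on $P_1,\dots,P_n$, choose a $(1-\al)$-quantile of $W_n$ under $F_0$. The \emph{exact test} rejects if $W_n$ exceeds this quantile and accepts if $W_n$ is below it. In case of equality any rule keeping the level at most $\al$, randomized or not, may be used. Our results hold for all these choices. Normal critical values would not do here, since an error of order $1/n$ in the level changes the sample size by an amount of order $1$.

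Let $\pow_W(n)$ be the power of this test at $F_\th$. Following \cite{HL}, we extend it to real $n\ge3$ by linear interpolation, which amounts to randomizing between adjacent sample sizes. Define
\[
N_W=N_W(\th;\al,\be):=\inf\{N\ge3\colon \pow_W(n)\ge1-\be\text{ for all real }n\ge N\}.
\]
The corresponding integer sample size is $\lceil N_W\rceil$. The deficiency of one test relative to another is the difference of their sample sizes.

\section{Kendall's and Spearman's statistics and their asymptotic deficiency}\label{setting}

Write $s$ for the sign function, with $s(0)=0$. The two statistics are
\[
T_n=\frac{\sum_{i,j}s(X_i-X_j)s(Y_i-Y_j)}{n(n-1)},\qquad
S_n=\frac{3\sum_{i,j,k}s(X_i-X_j)s(Y_i-Y_k)}{n(n^2-1)},
\]
with all indices running from $1$ to $n$. For points $p_i=(x_i,y_i)$, let $w_T(p_1,p_2,p_3)$ and $w_S(p_1,p_2,p_3)$ be the averages, over the six permutations of the points, of
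\[
\tfrac32\,s(x_1-x_2)s(y_1-y_2)\quad\text{and}\quad3\,s(x_1-x_2)s(y_1-y_3),
\]
respectively. For $W\in\{T,S\}$, $p=(x,y)$ and $p'=(x',y')$, define
\begin{gather*}
\mu_W:=\E_\th w_W(P_1,P_2,P_3),\qquad g_W(p):=3\E_\th w_W(p,P_2,P_3)-3\mu_W,\\
h_W(p,p'):=6\E_\th w_W(p,p',P_3),\qquad \si_W^2:=\E_\th g_W(P)^2,\\
\ga_W:=\E_\th g_W(P)^3+3\E_\th g_W(P_1)g_W(P_2)h_W(P_1,P_2).
\end{gather*}
So $\mu_S$ is Spearman's rho and $\mu_T$ is $\frac32$ times Kendall's tau. This scaling makes $\si_T=\si_S=1$ under independence.

These quantities are expressed through the association function $a=a_\th:=F_\th-F_0$. For a function $f$ on $[-\frac12,\frac12]^2$, put $f^X(x):=\int f(x,y)\dd y$ and $f^Y(y):=\int f(x,y)\dd x$. Then
\begin{gather}
\mu_S=12\int a\dd F_0,\qquad \mu_T=6\int a\dd F_0+6\int a\dd F_\th,\label{eq:mu}\\
g_T=12(xy+a)-2\mu_T,\qquad g_S=12(xy+a^X+a^Y)-3\mu_S,\label{eq:g}\\
\begin{aligned}
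h_T&=3s(x-x')s(y-y')+(\text{a function of }p)+(\text{a function of }p'),\\
h_S&=6s(x-x')(y-y')+6(x-x')s(y-y')\\
&\qquad+12(xy'+x'y)+12a(x,y')+12a(x',y).
\end{aligned}\label{eq:h}
\end{gather}
The unspecified terms of $h_T$ do not affect $\ga_T$, because $g_T(P)$ has mean zero. By \eqref{eq:mu}, $\mu_T/\mu_S=1+A/2$, with $A$ as in \eqref{eq:SND}. Finally, let
\[
\de:=\sup|a| .
\]

Our main tool is the following expansion, in which $\varphi:=\Phi'$.

\begin{proposition}\label{prop:edge}
Let $W\in\{T,S\}$. Let $n\to\infty$, and let the cdf of the observations vary with $n$ in any way such that $\de\ln^2n\to0$. Let $\Gamma_r$ be the $r$th cumulant of $Z_n:=(W_n-\E W_n)/\sqrt{\Var W_n}$. Then, uniformly in real $t$,
\begin{equation}\label{eq:edge}
\P(Z_n\le t)=\Phi(t)-\varphi(t)\Big(\frac{\Gamma_3}6(t^2-1)+\frac{\Gamma_4}{24}(t^3-3t)\Big)+o\Big(\frac1n\Big).
\end{equation}
\end{proposition}

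The usual term with $\Gamma_3^2$ is absent because here $\Gamma_3=o(n^{-1/2})$. We shall also need the first-order behavior of the sample sizes.

\begin{proposition}\label{prop:first}
Let $W\in\{T,S\}$. Suppose that $0<\mu_W\to0$ and $\si_W\to1$. Then $N_W\sim z^2/\mu_W^2$. For each $\eta>0$, this is uniform over $\al,\be>0$ with $\al+\be\le1-\eta$.
\end{proposition}

If the assumptions hold for both statistics, then $N_S/N_T\sim(1+A/2)^2$, and we recover the criterion \eqref{eq:SND}. For fixed $\al,\be$ this is Pitman's formula, in the form given in \cite[Section~2]{pin}. The uniformity, which is in the spirit of \cite{wieand}, follows quickly from known cumulant estimates.

Here is the first main result.

\begin{theorem}\label{th:N}
Let $W\in\{T,S\}$, and suppose that
\begin{equation}\label{eq:log}
0<\mu_W\to0\quad\text{and}\quad\de\ln^2\mu_W\to0 .
\end{equation}
Then, for each pair $(\al,\be)$,
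\begin{equation}\label{eq:N}
N_W=\frac{(z_\al+\si_Wz_\be)^2}{\mu_W^2}-\frac{\ga_W(z_\be^2-1)}{3\si_W^2\mu_W}+e_W+o(1),
\end{equation}
where
\[
e_T:=\frac72-\frac9{50}(\om-3),\qquad e_S:=7-\frac{4\mu_T}{\mu_S}-\frac{19}{50}(\om-3).
\]
\end{theorem}

To compare the two tests, introduce
\[
B:=\si_T^2-\si_S^2,\qquad K:=\tfrac13\,\mu_S(\ga_T-\ga_S),\qquad R:=|A|+|B|+|K| .
\]

\begin{theorem}\label{th:rate}
Suppose that \eqref{eq:log} holds for $W=S$ and that $\mu_T>0$. Let $\vp=\vp(\th)>0$ be any function such that $\vp\to0$ and $\mu_S^2=O(\vp)$. Then the following are equivalent:
\begin{enumerate}
\item[\rm(I)] $N_S/N_T=1+O(\vp)$ for each pair $(\al,\be)$;
\item[\rm(II)] $N_S/N_T=1+O(\vp)$ for some three pairs $(\al,\be)$ whose vectors $(z^2,zz_\be,z_\be^2-1)$ are linearly independent;
\item[\rm(III)] $R=O(\vp)$.
\end{enumerate}
In particular, $N_S-N_T=O(1)$ for each $(\al,\be)$ if and only if $R=O(\mu_S^2)$. Moreover, whenever the SND condition \eqref{eq:SND} holds,
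\begin{equation}\label{eq:def}
N_S-N_T=\frac{z^2A-zz_\be B+(z_\be^2-1)K+o(R)}{\mu_S^2}+\frac{1-2\om}{10}+o(1).
\end{equation}
\end{theorem}

\begin{remark}
Condition \eqref{eq:log} allows degeneracy of any finite order: it holds if $\de\to0$ and $\mu_W\ge\de^{\,r}>0$ for some fixed $r$. Its second part is the only assumption that is not already needed for the first-order theory. We do not claim that the exponent $2$ of the logarithm is the best possible.
\end{remark}

\begin{remark}
Shuffles of Min are uniformly dense among copulas \cite[Section~3.2.3]{nelsen}. Hence \eqref{eq:log} holds in some models in which every $F_\th$ with $\th>0$ is such a shuffle. Then $F_\th$ is singular with respect to $F_0$, so there is no contiguity. Also, $g_T(P)$ takes only finitely many values, so Cram\'er's condition fails. In our proof the smoothing at high frequencies is supplied by the quadratic part of the statistic.
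\end{remark}

\section{General conditions and formulas for the deficiency}\label{suff}

For positively quadrant dependent models there is nothing to check in \eqref{eq:log} beyond $\mu_S\to0$.

\begin{proposition}\label{prop:PQD}
If $a_\th\ge0$ and $a_\th\not\equiv0$ for $\th>0$, and if $\mu_S\to0$, then \eqref{eq:log} holds for both $T$ and $S$.
\end{proposition}

In nondegenerate models, condition (III) reduces to a condition on two integrals.

\begin{proposition}\label{prop:B}
One always has $B=288\E_\th XYa(X,Y)+O(\de^2)$ and $K=O(\de^2)$. So, if $\de=O(\mu_S)$, then condition {\rm(III)} is equivalent to
\[
|A|+|\E_\th XYa(X,Y)|=O(\vp).
\]
\end{proposition}

In the next proposition $a_1$ and $a_2$ are distribution functions of finite signed measures, the remainders in the expansions of $a_\th$ are measured in the variation norm, and $\|\cdot\|_2$ is the norm of $L^2[-\frac12,\frac12]$. If $\int a_1\dd F_0>0$, the normalization assumed there is achieved by rescaling $\th$.

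\begin{proposition}\label{prop:smooth}
Suppose that $a_\th=\th a_1+o(\th)$ and $12\int a_1\dd F_0=1$. Then
\begin{equation}\label{eq:root}
\th\,(N_S-N_T)\longrightarrow12z^2\int a_1\dd a_1-288\,zz_\be\int xy\,a_1\dd F_0 .
\end{equation}
Suppose further that $a_\th=\th a_1+\th^2a_2+o(\th^2)$. Then $N_S-N_T=O(1)$ for each $(\al,\be)$ if and only if both integrals in \eqref{eq:root} vanish. In that case
\begin{equation}\label{eq:d}
N_S-N_T\longrightarrow d:=z^2A_0-zz_\be B_0+(z_\be^2-1)K_0+\frac{1-2\om}{10},
\end{equation}
where
\begin{align*}
A_0&:=24\int a_2\dd a_1,\qquad K_0:=24\int(432x^2y^2-18x^2-18y^2+1)\,a_1\dd F_0,\\
B_0&:=288\Big(\int xy\,a_2\dd F_0+\int xy\,a_1\dd a_1+\frac12\int a_1^2\dd F_0-\|a_1^X\|_2^2-\|a_1^Y\|_2^2\Big)+3 .
\end{align*}
\end{proposition}

The ARE is $1$ in all the models of Proposition~\ref{prop:smooth}. A bounded deficiency, however, imposes two equations on the model.

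\section{The deficiency for specific models of dependence}\label{models}

\subsection{Some smooth models}

Formula \eqref{eq:root} applies directly to nondegenerate {\bf linear models} $F_\th=F_0+\th a_1$. For instance, {\bf Farlie's model} has $a_1=f_1(x)f_2(y)/12$, where we take $f_1,f_2$ to be Lipschitz, with $f_j(\pm\frac12)=0$ and $\int f_j=1$. Then $\int a_1\dd a_1=0$ and
\[
\th\,(N_S-N_T)\longrightarrow-24\,zz_\be\int xf_1(x)\dd x\int yf_2(y)\dd y .
\]
For $\be\ne\frac12$, this limit can have either sign.

In the remaining models of this subsection, $a_1=f(x)f(y)/12$ for an even function $f$ with $f(\pm\frac12)=0$ and $\int f=1$. Both integrals in \eqref{eq:root} then vanish. Put $I:=\int f^2$ and $J:=\int x^2f$. Since $\int xf\dd f=-I/2$, we get
\begin{equation}\label{eq:prod}
B_0=288\int xy\,a_2\dd F_0+\tfrac32I^2-4I+3,\qquad K_0=2(432J^2-36J+1).
\end{equation}
Note that adding a multiple of $a_1$ to $a_2$ changes neither $A_0$ nor $B_0$.

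Let $u=x+\frac12$ and $v=y+\frac12$. The {\bf FGM}, {\bf Frank} and {\bf Plackett models} are given, in this order, by
\begin{gather*}
a_\th=3\th u(1-u)v(1-v),\qquad
F_\th=-\frac1{6\th}\ln\Big(1-\frac{(1-e^{-6\th u})(1-e^{-6\th v})}{1-e^{-6\th}}\Big),\\
a_\th=3\th(u-F_\th)(v-F_\th).
\end{gather*}
Their densities are smooth in $(\th,x,y)$ on the closed square for $\th$ near $0$. Taylor expansion gives $f(x)=6(\frac14-x^2)$ and, up to a multiple of $a_1$, $a_2=t\,xyf(x)f(y)$ with $t=0,\frac13,\frac12$, respectively. Here $I=\frac65$, $J=\frac1{20}$ and $\mathrm da_1=12xy\dd F_0$. Hence $A_0=\frac{18}{25}t$, $B_0=\frac{18}{25}t+\frac9{25}$ and $K_0=\frac{14}{25}$.

In the {\bf BVN model}, let the correlation coefficient be $\pi\th/3$, and put $\psi(x):=\Phi^{-1}(x+\frac12)$. Mehler's expansion of the density, which converges in $L^2(F_0)$, gives
\[
f=2\sqrt\pi\,\varphi(\psi),\qquad a_2=\tfrac{\pi^2}{18}\,\psi(x)\varphi(\psi(x))\,\psi(y)\varphi(\psi(y)),\qquad \mathrm da_1=\tfrac\pi3\,\psi(x)\psi(y)\dd F_0 .
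\]
We have $\int\psi^2\varphi(\psi)\dd x=1/(4\sqrt\pi)$, $\int x\psi\varphi(\psi)\dd x=\frac12\int_\R\varphi^3=1/(4\sqrt3\,\pi)$, and $I=2/\sqrt3$. The formula for normal orthant probabilities gives $J=\frac1{2\pi}\arcsin\frac13$. Thus
\[
A_0=\frac{\pi^2}{36},\qquad B_0=\frac{16}3-\frac8{\sqrt3},\qquad
K_0=\frac{216}{\pi^2}\arcsin^2\frac13-\frac{36}\pi\arcsin\frac13+2 .
\]

Substitution in \eqref{eq:d} gives the following limits of $N_S-N_T$. The last two columns show rounded values for $\be=0.2$. Positive values favor Kendall's test.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|r|r}
Model&$d$&$\al=0.05$&$\al=0.001$\\\hline
FGM&$(-10z_\al^2-8z_\al z_\be-23)/50$&$-1.22$&$-2.79$\\
Frank&$(2z_\al^2+4z_\al z_\be-23)/50$&$-0.24$&$0.13$\\
Plackett&$(8z_\al^2+10z_\al z_\be-23)/50$&$0.25$&$1.59$\\
BVN&see \eqref{eq:BVN}&$-0.29$&$0.26$
\end{tabular}
\end{center}

\subsection{Mixtures of independence and complete dependence}

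Four such models, named $\mathsf{AS}$, $\mathsf{OS}$, $\mathsf{AL}$ and $\mathsf{OL}$, were introduced in \cite[Section~5.2]{pin}. Theorem~\ref{th:N} applies to all of them. Indeed, in $\mathsf{AL}$ one has $\de=O(\th)$, $\mu_S=\th^3$ and $\mu_T=\frac32\th^2$, and in the other three $a_\th\ge0$. Let us look at the two in which the ARE is $1$. Put $I_\th:=[-\frac{1-\th}2,\frac{1-\th}2]$ and $E_\th:=[-\frac12,\frac12]\setminus I_\th$.

In the model $\mathsf{AS}$, mass $1-\th$ is spread uniformly over $I_\th^2$, and mass $\th$ uniformly over $\{(x,x)\colon x\in E_\th\}$. Here $\mu_S=1-(1-\th)^3$ and $\mu_T=\frac32(1-(1-\th)^2)$, so that $A\sim\th$. Also, $\de=O(\th)$, and $a=\th/4+\th xy/(1-\th)$ on $I_\th^2$. By Proposition~\ref{prop:B}, $B\sim2\th$ and $K=O(\th^2)$. So \eqref{eq:def} gives
\[
\th\,(N_S-N_T)\longrightarrow\tfrac19\,(z_\al^2-z_\be^2).
\]
In this model the ARE equals $1$ at every value of the parameter \cite{pin}. Yet Kendall's test saves an unbounded number of observations if $\al<\be$, and Spearman's test does so if $\al>\be$.

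In the model $\mathsf{OS}$, $a=\th^2\big(\min(G(x),G(y))-G(x)G(y)\big)$, where $G$ is the uniform cdf on $E_\th$. Hence $\de=O(\th^2)$, $\mu_S\sim3\th^2$, $\int a\dd a=\th^4/12$ and $A\sim\th^2/3$. Since $G$ is constant on $I_\th$, only $E_\th^2$ contributes to $\int xy\,a\dd F_0$. Since the variation norm of $a$ is $O(\th^2)$, it follows that $\E_\th XYa(X,Y)=O(\th^4)$. So $B$ and $K$ are $O(\th^4)$, and
\[
\th^2(N_S-N_T)\longrightarrow z^2/27 .
\]
Here Kendall's test is the better one for every $(\al,\be)$.

\section{Proofs}\label{proofs}

We fix $W\in\{T,S\}$ and drop the subscripts $W$ and $\th$ where possible. The letters $C$ and $c$ denote positive constants, independent of $n$ and $F$, which may change from line to line. We write $\ell:=\ln n$ and $\ka_r(\cdot)$ for the $r$th cumulant.

Let $\TV$ denote the total variation of a function on $[-\frac12,\frac12]$. Hoeffding's covariance identity gives
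\begin{equation}\label{eq:hoeff}
\int u(x)v(y)\dd a=\iint a\dd u\dd v,\qquad\Big|\int u(x)v(y)\dd a\Big|\le\de\TV(u)\TV(v).
\end{equation}
Since $\E s(x-X)=2x$, it follows that $\E s(x-X)s(y-Y)=4xy+4a(x,y)$ and $\E2Ys(X-x)=4a^X(x)$, and symmetrically. These identities give \eqref{eq:g} and \eqref{eq:h}. Then \eqref{eq:mu} follows from $\E g(P)=0$ and $\E XY=\int a\dd F_0$.

It is convenient to replace $W_n$ by
\[
L:=n^{-2}\sum_{i,j,k}w(P_i,P_j,P_k),
\]
which equals $\frac32(n-1)T_n$ or $(n-\frac1n)S_n$. This changes neither the test nor $Z_n$. For finite signed measures, let $M(\nu_1,\nu_2,\nu_3):=\iiint w\dd\nu_1\dd\nu_2\dd\nu_3$, where a point stands for the unit mass at it. Let $\|\nu\|_\square$ be the supremum of $|\nu(Q)|$ over all rectangles $Q$, that is, products of two intervals of any type. When two arguments of $w$ are fixed, it is constant on each of at most $25$ rectangles partitioning the square. Since $|w|\le3$,
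\begin{equation}\label{eq:rect}
|M(\nu,p,p')|\le75\|\nu\|_\square .
\end{equation}
Note also that $\|F-F_0\|_\square\le4\de$.

Besides Esseen's smoothing inequality, we use the following three known estimates.

First, the empirical cdf $\hat F_m$ of $m$ i.i.d.\ points in $\R^2$ satisfies $\P(\sqrt m\sup|\hat F_m-F|>t)\le Ce^{-ct^2}$ with universal constants \cite{KW}. So, if $\nu$ is the counting measure of $m\le n$ of the observations, then
\begin{equation}\label{eq:KW}
\P\big(\|\nu-mF\|_\square>C\sqrt{m\ell}\,\big)=O(n^{-10}).
\end{equation}

Second, let $Z$ be a sum of $N$ r.v.'s, each bounded in absolute value by $b$. Suppose that they are the vertices of a graph with all degrees less than $D$, and that any two disjoint sets of them not joined by an edge are independent. Then $|\ka_r(Z)|\le2^{r-1}r^{r-2}ND^{r-1}b^r$ \cite[Chapter~9]{FMN}. We apply this to $Z=n^{1-j}\sum Z_{i_1\dots i_j}$, where $j\in\{2,3\}$, the indices run from $1$ to $n$, $|Z_{i_1\dots i_j}|\le b$, and $Z_{i_1\dots i_j}$ depends only on the members numbered $i_1,\dots,i_j$ of an independent sequence. Here $N=n^j$, one can take $D=9n^{j-1}$, and $r^{r-2}\le e^r(r-2)!$. Therefore
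\begin{equation}\label{eq:cum}
|\ka_r(Z)|\le(r-2)!\,n\,(Cb)^r,\qquad r\ge2 .
\end{equation}
In particular, this holds for $Z=L$ with $b=3$.

Third, suppose that $\E Z=0$, $\Var Z=1$, and $|\ka_r(Z)|\le(r-2)!/D^{r-2}$ for all $r\ge3$, with $D$ large enough. Then, by \cite[Theorem~2.1]{DJS}, with universal constants,
\begin{equation}\label{eq:cramer}
\Big|\ln\frac{\P(Z\ge t)}{1-\Phi(t)}\Big|\le C\,\frac{1+t^3}D\quad\text{for }0\le t\le cD .
\end{equation}

From now on, $\ka_r:=\ka_r(L)$.

\begin{lemma}\label{lem:cum}
Uniformly in $F$ and $n\ge3$, the quantities $\mu$, $\si^2-1$ and $\ga$ are $O(\de)$, and
\begin{align*}
\ka_1&=n\mu+b_1+O(1/n),&\ka_2&=n\si^2+b_2+O(\de+1/n),\\
\ka_3&=n\ga+O(1),&\ka_4&=nb_4+O(n\de+1).
\end{align*}
Here $(b_1,b_2,b_4)$ is $(-\mu_T,\frac32,-\frac{54}{25})$ for $W=T$ and $(2\mu_T-3\mu_S,1,-\frac{114}{25})$ for $W=S$.
\end{lemma}

\begin{proof}
For $W=T$ we have $\ka_1=(n-1)\mu_T$, and for $W=S$ we have $\ka_1=\frac{n-1}n\big((n-2)\mu_S+2\mu_T\big)$.

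For $r\in\{2,3,4\}$, expand $\ka_r$ by multilinearity and group the terms by the pattern of coincidences among the $3r$ indices. A joint cumulant vanishes if the $r$ triples split into two groups with no common index. So only patterns with at most $2r+1$ distinct indices contribute. A pattern with $j$ distinct indices occurs $n(n-1)\cdots(n-j+1)$ times. Hence
\[
\ka_r=n\,k_r(F)+k_r'(F)+O(1/n),
\]
where $k_r$ and $k_r'$ are fixed polynomials in expectations of products of at most four values of $w$. As a function of any one of its points, such a product is a bounded step function on a bounded number of rectangles. Replacing $F$ by $F_0$ one point at a time, we see that $k_r(F)-k_r(F_0)$ and $k_r'(F)-k_r'(F_0)$ are $O(\de)$.

The coefficient $k_2$ comes from two triples sharing one index. There are $9$ such patterns, each contributing $\E(g(P)/3)^2$, so $k_2=\si^2$. For $k_3$ there are $27$ patterns in which all three triples share one index, each contributing $\E(g(P)/3)^3$. There are also $3\cdot6\cdot9$ patterns in which one triple shares a different index with each of the other two, each contributing $\E g(P_1)g(P_2)h(P_1,P_2)/54$. So $k_3=\ga$.

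It remains to find the values at $F_0$. There the laws of $T_n$ and $S_n$ are symmetric, so $\mu=\ga=0$. The number of discordant pairs is a sum of independent r.v.'s uniform on $\{0,\dots,j-1\}$, $j=1,\dots,n$. Its second and fourth cumulants are thus $\sum_j(j^2-1)/12$ and $-\sum_j(j^4-1)/120$. Since $L$ is a constant minus $6/n$ times this number, we get $\ka_2=n+\frac32+O(1/n)$ and $\ka_4\sim-\frac{54}{25}n$ for $W=T$. For $W=S$, the classical null moments \cite{HP,KG} are
\[
\E_0S_n^2=\frac1{n-1},\qquad\E_0S_n^4=\frac{3(25n^3-38n^2-35n+72)}{25n(n+1)(n-1)^3}.
\]
They give $\ka_2=n+1+O(1/n)$ and $\ka_4\sim-\frac{114}{25}n$.
\end{proof}

The next two lemmas bound the characteristic function of $L$ away from the origin. In both of them $n\to\infty$ and $\de\ell^2\to0$. The first uses the standard device of conditioning on all but a few observations; cf.\ \cite{CJV,BGZ}.

\begin{lemma}\label{lem:medium}
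Fix $\la_0\in(0,1]$. Then $|\E e^{\ii\la L}|=O(n^{-3/2})$ uniformly in $\la\in[\la_0,\ell^2]$.
\end{lemma}

\begin{proof}
Let $m:=\lceil\ell^6\rceil$. Let $\nu$ and $\zeta$ be the counting measures of $P_1,\dots,P_m$ and of $P_{m+1},\dots,P_n$. Then
\[
L=n^{-2}M(\zeta,\zeta,\zeta)+\sum_{i\le m}\hat g(P_i)+V,
\]
where $\hat g(p):=3M(p,\zeta/n,\zeta/n)$ and $V:=n^{-2}\big(3M(\nu,\nu,\zeta)+M(\nu,\nu,\nu)\big)$. Given $\zeta$, the r.v.\ $V$ is a sum of terms each depending on at most three of $P_1,\dots,P_m$, and the sup norms of these terms add up to $O(m^2/n)$. Put $\chi:=\int e^{\ii\la\hat g}\dd F$. From $e^{\ii\la V}=1+\ii\la V+O(\la^2V^2)$ we obtain
\begin{equation}\label{eq:medium}
|\E(e^{\ii\la L}\mid\zeta)|\le(1+C\la m^2/n)\,|\chi|^{m-3}+C\la^2m^4/n^2 .
\end{equation}

By \eqref{eq:KW}, we have $\|\zeta/n-F\|_\square\le n^{-1/3}$ with probability $1-O(n^{-10})$. On this event, \eqref{eq:rect} and \eqref{eq:g} give
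\[
\hat g=g+3\mu+O(n^{-1/3})=12xy+O(\de+n^{-1/3}).
\]
So $\la\hat g=12\la xy+o(1)$ uniformly. Let $t:=\la_0/(6\la)$, $Q_+:=[t/2,t]\times[\frac14,\frac12]$ and $Q_-:=[t/2,t]\times[-\frac12,-\frac14]$. On $Q_\pm$ we have $\pm12\la xy\in[\la_0/4,\la_0]$. For large $n$, therefore, $\la(\hat g(p)-\hat g(p'))\in[\la_0/4,3]$ whenever $p\in Q_+$ and $p'\in Q_-$. Also, $F(Q_\pm)\ge t/8-4\de\ge c\ell^{-2}$. Hence
\[
1-|\chi|^2=\iint\big(1-\cos\la(\hat g(p)-\hat g(p'))\big)\dd F(p)\dd F(p')\ge c\ell^{-4}.
\]
Thus $|\chi|^{m-3}\le e^{-c\ell^2}$, and the lemma follows from \eqref{eq:medium}.
\end{proof}

The second lemma starts from the symmetrization of G\"otze \cite{gotze}, which is also used in \cite{BGZ}. We apply the cumulant bound \eqref{eq:cum} to the symmetrized statistic conditionally, and then bound its conditional variance from below by means of about $\ln n$ test functions.

\begin{lemma}\label{lem:large}
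One has $|\E e^{\ii\la L}|=O(n^{-3/2})$ uniformly in $\la\in[\ell^2,\ell\sqrt n]$.
\end{lemma}

\begin{proof}
Let $k:=\lceil\ell\rceil$, $m:=\lceil\max(n\ell^{9/4}\la^{-2},n^{1/10})\rceil$ and $\Lambda:=\sqrt{m\ell}$. For large $n$,
\begin{equation}\label{eq:m}
n^{1/10}\le m\le2n\ell^{-7/4},\qquad\ell^{9/4}\le\la^2m/n\le2n^{1/10}\ell^2 .
\end{equation}

\emph{Step 1: symmetrization.} Let $P_1',\dots,P_m'$ be further independent copies of $P$, and let $P_i':=P_i$ for $i>m$. Let $L'$ be computed from $P_1',\dots,P_n'$, and put $D:=L-L'$. Then
\[
|\E e^{\ii\la L}|^2\le\E\big|\E(e^{\ii\la L}\mid P_{m+1},\dots,P_n)\big|^2=\E e^{\ii\la D}.
\]
Let $\G$ be the $\si$-field generated by $P_j,P_j'$ with $j\le m$. Let $\De$ be the counting measure of $P_1,\dots,P_m$ minus that of $P_1',\dots,P_m'$. Since $M$ is symmetric and trilinear,
\[
D=n^{-2}\sum_{i,j=1}^nD_{ij},\qquad D_{ij}:=M(\De,P_i,P_j)+M(\De,P_i,P_j')+M(\De,P_i',P_j').
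\]
By \eqref{eq:KW}, the event $\Omega:=\{\|\De\|_\square\le C\Lambda\}\in\G$ has probability $1-O(n^{-10})$. On $\Omega$ we have $|D_{ij}|\le C\Lambda$, by \eqref{eq:rect}. So, conditionally on $\G$, the bound \eqref{eq:cum} holds for $D$ with $b=C\Lambda/n$. By \eqref{eq:m}, $\la b=O(n^{-9/20}\ell^{3/2})$, whence $n(\la b)^3\to0$. Thus the conditional cumulant series of $D$ converges at $\ii\la$, and its terms of order at least $3$ have sum $o(1)$. Therefore, on $\Omega$ and for large $n$,
\begin{equation}\label{eq:cond}
|\E(e^{\ii\la D}\mid\G)|\le2\exp\big(-\tfrac12\la^2\Var(D\mid\G)\big).
\end{equation}

\emph{Step 2: the conditional variance.} For $l=1,\dots,k$, put
\[
f_l(x):=\sqrt2\cos\pi l(x+\tfrac12),\qquad\xi_l(p'):=\int h(p,p')f_l(x)\dd F(p),\qquad\Sigma_l:=\int\xi_l\dd\De .
\]
Let $\xi$ and $\Sigma$ be the corresponding vectors in $\R^k$. Note that $|\xi_l|\le18$, and that $|\Sigma_l|\le C\Lambda$ on $\Omega$. Fix $i>m$. If $j>m$ and $j\ne i$, then $D_{ij}=D_{ji}=3M(\De,P_i,P_j)$, and so $\E(D_{ij}f_l(X_i)\mid\G)=\Sigma_l/2$. The other $2m+1$ terms of $D$ with an index equal to $i$ contribute $O(\Lambda)$ each. The terms with no such index contribute $0$, since $\E f_l(X)=0$. Hence, on $\Omega$,
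\[
\E(Df_l(X_i)\mid\G)=n^{-1}\big(\Sigma_l+O(m\Lambda/n)\big).
\]
Because $X$ is uniform, the r.v.'s $f_l(X_i)$ with $l\le k$ and $i>m$ are centered and orthonormal given $\G$. Bessel's inequality yields
\[
\Var(D\mid\G)\ge\frac1{4n}\Big(|\Sigma|^2-\frac{Ckm^2\Lambda^2}{n^2}\Big).
\]
Put $r^2:=\ell^{9/4}/(4m)$. By \eqref{eq:m},
\[
\la^2\Var(D\mid\G)\ge4nr^2\Var(D\mid\G)\ge r^2|\Sigma|^2-C\ell^{3/4}\quad\text{on }\Omega .
\]
Together with \eqref{eq:cond}, this gives
\begin{equation}\label{eq:reduced}
|\E e^{\ii\la L}|^2\le2e^{C\ell^{3/4}}\E e^{-r^2|\Sigma|^2/2}+O(n^{-10}).
\end{equation}

\emph{Step 3: nondegeneracy of $\xi$.} We claim that, for large $n$,
\begin{equation}\label{eq:nondeg}
\Var\big(\mathbf e\cdot\xi(P)\big)\ge k^{-2}\quad\text{for all unit vectors }\mathbf e=(e_1,\dots,e_k).
\end{equation}
Let $f:=\sum_le_lf_l$ and $\tilde f(x):=\int_{-1/2}^xf$. By the orthogonality of the cosines and of the sines, $\|f\|_2=1$, $\|f'\|_2\le\pi k$ and $\|\tilde f\|_2\ge1/(\pi k)$. Since $\int f=0$, it follows that
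\[
\sup|f|\le\TV(f)\le\pi k,\qquad\sup|\tilde f|\le\TV(\tilde f)\le1 .
\]
Insert \eqref{eq:h} into $\mathbf e\cdot\xi(p')=\int h(p,p')f(x)\dd F(p)$. The unspecified terms of $h_T$ contribute a constant. The terms of $h_S$ that contain $a$ contribute $O(\de)$. In each of the other terms, \eqref{eq:hoeff} allows us to replace $F$ by $F_0$ at the cost of $O(\de k)$. Now
\[
\int s(x-x')f(x)\dd x=-2\tilde f(x'),\qquad\int s(y-y')\dd y=-2y' .
\]
So the first term of $h_T$, and likewise that of $h_S$, gives $12\tilde f(x')y'$. The second and third terms of $h_S$ give $-12y'\int xf$ and $12y'\int xf$, which cancel. Thus, for both statistics,
\[
\mathbf e\cdot\xi(p')=12\tilde f(x')y'+\text{const}+O(\de k).
\]
By \eqref{eq:hoeff} again, $\Var(\tilde f(X)Y)\ge1/(12\pi^2k^2)-C\de$. Since $\de k^2\to0$, the standard deviation of $\mathbf e\cdot\xi(P)$ is at least $(\sqrt{12}/\pi-o(1))/k$, uniformly in $\mathbf e$. As $\sqrt{12}>\pi$, this proves \eqref{eq:nondeg}.

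\emph{Step 4: conclusion.} Let $G$ be a standard normal vector in $\R^k$, independent of everything else. Then
\[
\E e^{-r^2|\Sigma|^2/2}=\E e^{\ii rG\cdot\Sigma}=\E\phi(G)^m,\qquad\phi(v):=\E\cos\big(rv\cdot(\xi(P_1)-\xi(P_1'))\big)\in[0,1].
\]
Suppose that $|v|\le n^{1/30}$. Since $r\le\ell^{9/8}n^{-1/20}$ and $|\xi|\le18\sqrt k$, the argument of the cosine lies in $[-1,1]$ for large $n$. There $\cos t\le1-t^2/4$, so \eqref{eq:nondeg} gives $\phi(v)\le\exp(-r^2|v|^2/(2k^2))$. Consequently,
\[
\E e^{-r^2|\Sigma|^2/2}\le(1+mr^2/k^2)^{-k/2}+\P(|G|>n^{1/30})=O(n^{-10}),
\]
because $mr^2/k^2\sim\ell^{1/4}/4\to\infty$ and $k=\lceil\ln n\rceil$. It remains to use \eqref{eq:reduced}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:edge}]
By Lemma~\ref{lem:cum}, $\ka_2\sim n$ and $\Gamma_3=o(n^{-1/2})$. By \eqref{eq:cum},
\begin{equation}\label{eq:Gamma}
|\Gamma_r|\le(r-2)!\,(C/\sqrt n)^{r-2},\qquad r\ge3 .
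\end{equation}
Let $\Psi$ be the right side of \eqref{eq:edge} without the remainder. Its derivative is bounded, and its Fourier--Stieltjes transform is $\hat\Psi(t)=e^{-t^2/2}(1+\Gamma_3(\ii t)^3/6+\Gamma_4t^4/24)$. By Esseen's smoothing inequality,
\[
\sup_t|\P(Z_n\le t)-\Psi(t)|\le C\int_0^{\ell\sqrt{n\ka_2}}\big|\E e^{\ii tZ_n}-\hat\Psi(t)\big|\,\frac{\mathrm dt}t+\frac C{n\ell}.
\]
Take a small enough constant $\la_0\in(0,1]$. For $0\le t\le\la_0\sqrt{\ka_2}$, the bound \eqref{eq:Gamma} shows that $\E e^{\ii tZ_n}=e^{-t^2/2+V(t)}$, where
\[
|V(t)|\le t^2/4,\qquad V(t)=\Gamma_3(\ii t)^3/6+\Gamma_4t^4/24+O(t^5n^{-3/2}).
\]
Since $|e^V-1-V|\le|V|^2e^{|V|}$, in this range we get
\[
\big|\E e^{\ii tZ_n}-\hat\Psi(t)\big|\le o(1/n)\,(t^5+t^{10})e^{-t^2/4}.
\]
So this range contributes $o(1/n)$ to the integral. On the remaining range $\hat\Psi$ is exponentially small in $n$, and Lemmas~\ref{lem:medium} and~\ref{lem:large} apply with $\la=t/\sqrt{\ka_2}$. Its contribution is therefore $O(\ell n^{-3/2})$.
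\end{proof}

In the next two proofs, $c_n$ is the critical value for $L$, and $q_n$ is an arbitrary $\be$-quantile of $L$ under $F_\th$. If all such $q_n$ exceed $c_n$, then $\P_\th(L\le c_n)<\be$. If all of them are less than $c_n$, then $\P_\th(L<c_n)>\be$. Thus,
\begin{equation}\label{eq:sign}
\text{if $q_n-c_n$ has one strict sign for all $q_n$, then $\pow(n)-(1-\be)$ has that sign.}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:first}]
Here the constants may depend on $\eta$. We have $z\ge\Phi(z_\al)-\Phi(-z_\be)\ge\eta$ and $z_\al,z_\be\ge\Phi^{-1}(\eta)$. So $1+|z_\al|+|z_\be|\le Cz$. Consider integers $n\ge z^2/(2\mu^2)$. Uniformly over these, $n\to\infty$ and $z=o(\sqrt n)$.

By Lemma~\ref{lem:cum}, $\ka_1=n\mu+O(1)$ and $\ka_2=n\si^2+O(1)$. Hence \eqref{eq:Gamma} holds under both $F_\th$ and $F_0$, and \eqref{eq:cramer} applies to $\pm Z_n$ with $D=c\sqrt n$. For $t\ge-1$, the derivative of $-\ln(1-\Phi(t))$ is at least $c(1+|t|)$. It follows that, for $t=o(\sqrt n)$, every $\Phi(t)$-quantile of $Z_n$ is $t+O((1+t^2)/\sqrt n)$. Take $t=-z_\be$ under $F_\th$ and $t=z_\al$ under $F_0$. Then
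\[
q_n-c_n=n\mu-\sqrt n\,(z_\al+\si z_\be)+O(z^2)=\sqrt n\,\big(\mu\sqrt n-z(1+o(1))\big),
\]
uniformly in $n,\al,\be$. Now apply \eqref{eq:sign}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:N}]
By \eqref{eq:log}, $\de\to0$. So $\si\to1$, $\ga\to0$ and $b_1\to0$, by Lemma~\ref{lem:cum}. Put $n_0:=(z_\al+\si z_\be)^2/\mu^2$. By Proposition~\ref{prop:first}, $N_W\sim n_0$, and so it suffices to consider $n\in[n_0/2,2n_0]$. For such integers $n$ we have $\de\ln^2n\to0$. Since Proposition~\ref{prop:edge} holds along arbitrary sequences, it applies uniformly in this range, under both $F_\th$ and $F_0$.

The correction terms in \eqref{eq:edge} are $o(n^{-1/2})$. Hence, for fixed $t$, every $\Phi(t)$-quantile of $Z_n$ equals
\[
t+\Gamma_3(t^2-1)/6+\Gamma_4(t^3-3t)/24+o(1/n).
\]
By Lemma~\ref{lem:cum}, every $\Phi(t)$-quantile of $L$ therefore equals
\[
n\mu+\si t\sqrt n+b_1+\frac{\ga(t^2-1)}{6\si^2}+\frac1{\sqrt n}\Big(\frac{b_2t}2+\frac{b_4(t^3-3t)}{24}\Big)+o(n^{-1/2}).
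\]
Use this with $t=-z_\be$ under $F_\th$. Use it also with $t=z_\al$ under $F_0$, where $\mu$, $b_1$, $\ga$ are replaced by $0$ and $\si$ by $1$. Since $z_\al^3+z_\be^3=z\om$, we get
\begin{equation}\label{eq:H}
q_n-c_n=H(n)+o(\mu),\qquad H(x):=\mu(x-\sqrt{n_0x})+b'-\frac{zb''}{2\sqrt x},
\end{equation}
where
\[
b':=b_1+\frac{\ga(z_\be^2-1)}{6\si^2}=o(1),\qquad b'':=b_2+\frac{b_4(\om-3)}{12}.
\]
Let $n_*:=n_0-2b'/\mu+b''$. Inserting the values of $b_1,b_2,b_4$, we see that $n_*$ is the right side of \eqref{eq:N} without the remainder. Since $n_*-n_0=o(1/\mu)$ and $\sqrt{n_0}\sim z/\mu$, Taylor's formula gives
\[
H(n_*)=\tfrac12\mu(n_*-n_0)+b'-\tfrac12\mu b''+o(\mu)=o(\mu).
\]
On $[n_0/2,2n_0]$ we have $H'(x)=\mu(1-\frac12\sqrt{n_0/x})+O(\mu^3)\ge\mu/4$ for small $\th$. So, by \eqref{eq:sign} and \eqref{eq:H}, $\pow(n)-(1-\be)$ has the sign of $n-n_*$ for all integers $n$ in this interval with $|n-n_*|\ge1$.

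For integers $n$ with $|n-n_*|\le3$, the same formulas give $q_n-c_n=\frac12\mu(n-n_*+o(1))$. The function $\Psi$ is continuous, so \eqref{eq:edge} also holds with $\P(Z_n<t)$ on the left. Hence, with the cumulants taken under $F_\th$,
\begin{align*}
\pow(n)-(1-\be)&=\Psi\Big(\frac{q_n-\ka_1}{\sqrt{\ka_2}}\Big)-\Psi\Big(\frac{c_n-\ka_1}{\sqrt{\ka_2}}\Big)+o(1/n)\\
&=\frac{\varphi(z_\be)\mu^2}{2z}\,\big(n-n_*+o(1)\big).
\end{align*}
By linear interpolation, the last expression is valid for all real $n$ with $|n-n_*|\le2$. Thus $N_W=n_*+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
Since $\de\to0$, Lemma~\ref{lem:cum} shows that Proposition~\ref{prop:first} applies to both statistics.

Suppose first that $A\to0$. Then $\mu_T=(1+A/2)\mu_S\sim\mu_S$, and so Theorem~\ref{th:N} applies to both statistics as well. As $\si_T,\si_S\to1$ and $\ga_S=O(1)$, we have
\begin{gather*}
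(z_\al+\si_Sz_\be)^2-\frac{(z_\al+\si_Tz_\be)^2}{(1+A/2)^2}=z^2A-zz_\be B+o(|A|+|B|),\\
\frac{\mu_S}3\Big(\frac{\ga_T}{\si_T^2(1+A/2)}-\frac{\ga_S}{\si_S^2}\Big)=K+o(R),\qquad
e_S-e_T\to\frac{1-2\om}{10}.
\end{gather*}
Subtracting the two instances of \eqref{eq:N} now gives \eqref{eq:def}. Also, $N_T\sim z^2/\mu_S^2$.

If (III) holds, then $A\to0$, and (I) follows from \eqref{eq:def}. Next, (I) implies (II), because the polynomials $z^2$, $zz_\be$, $z_\be^2-1$ are linearly independent on the half-plane $z>0$. Assume (II). Then $A\to0$ by Proposition~\ref{prop:first}. By \eqref{eq:def}, three linearly independent linear forms in $(A,B,K)$ are $O(\vp)+o(R)$. Hence $R=O(\vp)+o(R)$, which is (III). The assertion on bounded deficiency is the case $\vp=\mu_S^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:PQD}]
The function $a$ is $1$-Lipschitz in each variable and vanishes on the boundary of the square. Let $a(x_0,y_0)=\de$. Then the set $\{|x-x_0|+|y-y_0|\le\de\}$ lies in the square, and on it $a\ge\de-|x-x_0|-|y-y_0|$. So $\int a\dd F_0\ge\frac23\de^3$. By \eqref{eq:mu}, both $\mu_S$ and $\mu_T$ lie in $[4\de^3,12\de]$. Hence $\de\to0$, and \eqref{eq:log} follows.
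\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:B}]
By \eqref{eq:hoeff} and integration by parts,
\[
\E XYa^X(X)=\int a^X\dd(xa^X)=\tfrac12\|a^X\|_2^2,
\]
and similarly for $a^Y$. Squaring in \eqref{eq:g}, we therefore obtain
\begin{equation}\label{eq:B}
\begin{aligned}
B={}&288\E XYa(X,Y)+144\E a(X,Y)^2\\
&-288\big(\|a^X\|_2^2+\|a^Y\|_2^2+\E a^X(X)a^Y(Y)\big)-4\mu_T^2+9\mu_S^2 .
\end{aligned}
\end{equation}
All terms but the first are $O(\de^2)$. The bound on $K$ follows from Lemma~\ref{lem:cum}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
We have $\de=O(\th)$, $\mu_S\sim\th$, and $A=12\th\int a_1\dd a_1+o(\th)$. By Proposition~\ref{prop:B}, $B=288\th\int xy\,a_1\dd F_0+o(\th)$ and $K=O(\th^2)$. So \eqref{eq:root} follows from \eqref{eq:def}. It shows that both integrals must vanish if the deficiency is bounded for each $(\al,\be)$.

Now assume that they vanish and that the second-order expansion of $a_\th$ holds. By \eqref{eq:def}, it suffices to show that $(A,B,K)/\th^2\to(A_0,B_0,K_0)$.

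The measures $a_1$ and $a_2$ have zero marginals and vanish on subsets of horizontal and vertical lines. So each of them gives the same mass to the upper right and the lower left quadrant at any point. By Fubini's theorem, $\int a_1\dd a_2=\int a_2\dd a_1$. Thus $\int a\dd a=2\th^3\int a_2\dd a_1+o(\th^3)$, and $A/\th^2\to A_0$.

The limit $B/\th^2\to B_0$ is read off from \eqref{eq:B}, since $288\E a^X(X)a^Y(Y)\sim2\th^2$ and $9\mu_S^2-4\mu_T^2\sim5\th^2$.

It remains to consider $K$. Put $g_0:=12xy$, $U:=x^2-\frac1{12}$ and $V:=y^2-\frac1{12}$. By \eqref{eq:g}, uniformly on the square, $g_W=g_0+O(\th)$ and
\[
g_T-g_S=12\tilde a+O(\th^2),\qquad\tilde a:=a-a^X-a^Y+\int a\dd F_0 .
\]
The function $\tilde a$ is orthogonal in $L^2(F_0)$ to all functions of one variable. Therefore
\begin{equation}\label{eq:cubes}
\E\big(g_T(P)^3-g_S(P)^3\big)=36\int g_0^2\,\tilde a\dd F_0+O(\th^2)=5184\int UVa\dd F_0+O(\th^2).
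\end{equation}
Let $h_W^0$ be obtained from \eqref{eq:h} by deleting the unspecified terms and the terms containing $a$. Put $H_W(p):=\int h_W^0(p,p')g_0(p')\dd F_0(p')$. Since $\int s(x-x')x'\dd x'=U-\frac16$,
\[
H_T=36UV-6(U+V)+1,\qquad H_S=-6(U+V)+2 .
\]
The measure $g_W\dd F-g_0\dd F_0$ has variation $O(\th)$. The measure $g_0\dd F_0$ has zero marginals, so the terms of $h_S$ containing $a$ contribute $O(\th^2)$ to $\ga_S$. Also, $\int H_Wg_0\dd F_0=0$ by parity. Expanding the quadratic form with kernel $h_W^0$ about $g_0\dd F_0$, we get
\[
\E g_W(P_1)g_W(P_2)h_W(P_1,P_2)=2\int H_Wg_W\dd F+O(\th^2).
\]
Further, $\int H_S(g_T-g_S)\dd F=O(\th^2)$ by the orthogonality noted above, and $\int g_T\dd F=0$. So the second term in the definition of $\ga_W$ contributes to $\ga_T-\ga_S$ the amount
\[
216\int UVg_T\dd F+O(\th^2)=2592\Big(\int UVa\dd F_0+\int xU\,yV\dd a\Big)+O(\th^2).
\]
By \eqref{eq:hoeff}, the last integral equals $\int(3x^2-\frac1{12})(3y^2-\frac1{12})\,a\dd F_0$. Adding \eqref{eq:cubes}, we find
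\[
\ga_T-\ga_S=72\int(432x^2y^2-18x^2-18y^2+1)\,a\dd F_0+O(\th^2).
\]
Hence $K/\th^2\to K_0$.
\end{proof}

\end{document}
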